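# The complexity of Lipschitz-type equilibrium problems with smooth sections and of weakly coupled saddle point problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Extragradient methods reduce a monotone equilibrium problem to a sequence of strongly convex programs. We determine the cost of the problem when these programs must themselves be solved. Suppose the bifunction has Lipschitz-type constant $c$, is convex and $M$-smooth in its second argument, and is defined on a set of diameter at most $R$. In an infinite-dimensional Hilbert space, $\Theta(\sqrt{c(c+M)}\,R^2/\varepsilon)$ gradient evaluations are then necessary and sufficient for an $\varepsilon$-solution, provided $\varepsilon/(cR^2)$ is below an absolute constant. We prove a corresponding result for strongly monotone problems. The lower bounds hold for randomized methods and, when $M\ge c$, already for zero-sum games. As a consequence, the Wang–Li bound for smooth strongly convex–strongly concave saddle point problems is optimal up to logarithmic factors when both players have smoothness constant $L$ and the coupling constant is at most $L$.

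## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. Given $f:C\times C\to\mathbb R$ vanishing on the diagonal, the equilibrium problem of Blum and Oettli [2] asks for $x^*\in C$ with $f(x^*,y)\ge0$ for every $y\in C$. We write $\mathrm{Sol}(f,C)$ for its solution set and call the functions $f(x,\cdot)$ the *sections* of $f$. We say that $f$ is *$\mu$-strongly monotone* if
$$f(x,y)+f(y,x)\le-\mu\|x-y\|^2\qquad(x,y\in C),$$
and *monotone* if this holds with $\mu=0$. Following Mastroeni [3], $f$ is of *Lipschitz type* with constant $c>0$ if
$$f(x,y)+f(y,z)\ge f(x,z)-c\|x-y\|^2-c\|y-z\|^2\qquad(x,y,z\in C).$$

The viscosity method of Takahashi and Takahashi [4] solves an auxiliary equilibrium problem at every iteration. Our starting point is the paper [1], which uses an extragradient step (see also [5]) to replace that problem by two strongly convex programs. These programs are assumed to be solved exactly, and their cost is not counted. We ask what the whole computation costs, and whether work can be shared between successive programs.

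For mixed variational inequalities, work can be shared. Here $f(x,y)=\langle F(x),y-x\rangle+\varphi(y)-\varphi(x)$, where $F$ is monotone and $2c$-Lipschitz and $\varphi$ is convex and $M$-smooth. On a set of diameter $R$, the method of Chen, Lan and Ouyang [6] finds $x$ with $\sup_y f(y,x)\le\varepsilon$ using
$$O\big(\sqrt{MR^2/\varepsilon}+cR^2/\varepsilon\big)\tag{1.1}$$
gradients of sections. Lee, Ryu and Yun [7] give a recent additive bound of this kind for strongly monotone operators with a given decomposition.

The same question arises for zero-sum games. Let $\Phi(x,y)$ be $\mu_1$-strongly convex in $x$, $\mu_2$-strongly concave in $y$ and $L$-smooth in each variable, with mixed second derivative bounded by $c\le L$. The known lower bound for finding its saddle point [8, 9] has order
$$\sqrt{\frac L{\mu_1}+\frac{c^2}{\mu_1\mu_2}+\frac L{\mu_2}}\;\log\frac1\varepsilon ,\tag{1.2}$$
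and it is attained when the coupling is bilinear [10–12]. For general coupling, Wang and Li [14], improving on [13], obtained the upper bound
$$\sqrt{\frac L{\mu_1}+\frac{Lc}{\mu_1\mu_2}+\frac L{\mu_2}}\;\log\frac1\varepsilon\tag{1.3}$$
up to logarithmic factors. To our knowledge, the gap between (1.2) and (1.3) has remained open.

We answer both questions. For monotone Lipschitz-type problems with convex $M$-smooth sections and small $\varepsilon/(cR^2)$, the dimension-free complexity is the *product* of $cR^2/\varepsilon$, the number of convex programs, and $\sqrt{1+M/c}$, the cost of one program (Theorem 3.1). Thus reduction to strongly convex programs is an optimal strategy, and (1.1) does not extend to equilibrium problems. For games, (1.3) is the correct order up to logarithmic factors (Theorem 4.1).

Our lower bound uses the chain technique of Nemirovsky and Yudin [15], in the flattened form of [16, 17]. Long quadratic chains were inserted between nonlinear nodes for nonconvex problems in [17–19]. The new ingredient is a coupling that permits this while preserving convexity and concavity. It exerts no force on an undiscovered node, but along the solution it acts almost bilinearly. Our upper bound adapts the analysis of Halpern's iteration in [20, 21], with a reflected predictor similar to that of [22]. No result of [1] is used in the proofs.

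## 2 Preliminaries

We write $Pr_C$ for the metric projection onto $C$. Constants hidden in $O$, $\Omega$ and $\Theta$ are absolute. Let $\mathcal E(c,M)$, with $c>0$ and $M\ge0$, be the class of problems satisfying the following conditions.

**A1.** $f$ is of Lipschitz type with constant $c$.

**A2.** $f$ is monotone.

**A3.** There are vectors $\nabla_2f(x,y)\in H$ such that, for all $x,y,z\in C$,
$$0\le f(x,z)-f(x,y)-\langle\nabla_2f(x,y),z-y\rangle\le\tfrac M2\|z-y\|^2 .$$

A point $x\in C$ is an *$\varepsilon$-solution* if $f(x,y)\ge-\varepsilon$ for all $y\in C$. It is a *weak $\varepsilon$-solution* if $f(y,x)\le\varepsilon$ for all $y\in C$. By A2, the first property implies the second.

A *method* knows $C$, the constants of the class and a starting point $u\in C$. A *query* $(x,y)$ returns $f(x,y)$ and $\nabla_2f(x,y)$. Queries and the output are arbitrary measurable functions of the earlier answers and of a random seed. The *complexity* of a task is the least number of queries with which some method succeeds on every instance with probability at least $1/2$.

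We use the following form of Nesterov's accelerated method.

**Lemma 2.1** (see [23]). *Suppose $0\le h(z)-h(y)-\langle\nabla h(y),z-y\rangle\le\frac L2\|z-y\|^2$ on $C$. Let $p_0=q_0\in C$ and $s_0=1$, define $s_{i+1}\in(0,1)$ by $(1-s_{i+1})/s_{i+1}^2=1/s_i^2$, and put*
$$q_{i+1}=Pr_C\Big(q_i-\frac{\nabla h((1-s_i)p_i+s_iq_i)}{s_iL}\Big),\qquad p_{i+1}=(1-s_i)p_i+s_iq_{i+1}.$$
*Then $h(p_N)-h(v)\le2L\|p_0-v\|^2/N^2$ for all $v\in C$ and $N\ge1$.*

Put $\Lambda=1000c$ and $N=\lceil\sqrt{2(M+\Lambda)/c}\,\rceil$. For $x,y\in C$, let $\mathcal P(y,x)$ be the point $p_N$ obtained from $p_0=y$ for
$$h=f(y,\cdot)+\tfrac\Lambda2\|\cdot-x\|^2,\qquad L=M+\Lambda .$$
Our scheme starts at $x^1=y^1=u$ and computes
$$t^k=\mathcal P(y^k,x^k),\qquad x^{k+1}=\frac{u+kt^k}{k+1},\qquad y^{k+1}=Pr_C(t^k+x^{k+1}-x^k).\tag{2.1}$$
An iteration takes $N=O(\sqrt{1+M/c})$ queries and $N+1$ projections.

The next two lemmas assume A1–A3.

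**Lemma 2.2.** *For each $x\in H$ there is a unique $p=Jx\in C$ such that*
$$f(p,v)+\Lambda\langle p-x,v-p\rangle\ge0\qquad(v\in C).\tag{2.2}$$
*The mappings $J$ and $I-J$ are firmly nonexpansive, and $\mathrm{Fix}(J)=\mathrm{Sol}(f,C)$. This set is nonempty if $C$ is bounded or $f$ is strongly monotone.*

*Proof.* Take $w_0\in C$ and let $w_{k+1}$ minimize $f(w_k,\cdot)+\frac\Lambda2\|\cdot-x\|^2$ on $C$. Then
$$f(w_k,v)-f(w_k,w_{k+1})+\Lambda\langle w_{k+1}-x,v-w_{k+1}\rangle\ge0\qquad(v\in C).$$
Add this inequality at $v=w_{k+2}$ to the next one at $v=w_{k+1}$. By A1,
$$(\Lambda-c)\|w_{k+2}-w_{k+1}\|^2\le c\|w_{k+1}-w_k\|^2 ,$$
so $w_k$ converges to some $p\in C$. Two applications of A1 give
$$f(w_k,v)-f(w_k,w_{k+1})\le f(p,v)+f(w_{k+1},p)+c\|p-v\|^2+o(1),$$
and $f(w_{k+1},p)\le-f(p,w_{k+1})\to0$. Hence the left side of (2.2) is at least $-c\|p-v\|^2$. It is convex in $v$ and vanishes at $p$, so it is nonnegative.

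Adding two instances of (2.2) and using A2 gives uniqueness and firm nonexpansiveness. It also shows that $J$ is a contraction when $f$ is strongly monotone. The description of $\mathrm{Fix}(J)$ is immediate, and the last assertion follows from the theorems of Browder and Banach. ∎

**Lemma 2.3.** *Let $p=Jx$ and $t=\mathcal P(y,x)$. Then*
$$f(p,t)+\Lambda\langle p-x,t-p\rangle+498c\|t-p\|^2\le4c\|y-p\|^2.\tag{2.3}$$
*In particular, $\|t-p\|\le\frac1{10}\|y-p\|$.*

*Proof.* Lemma 2.1 with $v=p$ gives
$$f(y,t)-f(y,p)+\Lambda\langle p-x,t-p\rangle+500c\|t-p\|^2\le c\|y-p\|^2 .$$
By A2 and A1,
$$f(y,t)-f(y,p)\ge f(p,y)+f(y,t)\ge f(p,t)-3c\|y-p\|^2-2c\|t-p\|^2 .$$
This proves (2.3). The last assertion follows from (2.2). ∎

## 3 Main results

**Theorem 3.1.** *There is an absolute constant $\gamma>0$ such that the following holds for $H=\ell^2$, $c>0$ and $M\ge0$.*

*(a) Let $0<\varepsilon\le\gamma cR^2$. For problems in $\mathcal E(c,M)$ with $\operatorname{diam}C\le R$, the complexity of finding an $\varepsilon$-solution, and that of finding a weak $\varepsilon$-solution, is*
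$$\Theta\Big(\sqrt{c(c+M)}\;\frac{R^2}{\varepsilon}\Big).$$

*(b) Let $0<\mu\le\gamma c$ and $0<\varepsilon\le\frac14$. For $\mu$-strongly monotone problems in $\mathcal E(c,M)$, the complexity of finding $x$ with $\|x-x^*\|\le\varepsilon\|u-x^*\|$ is*
$$\Theta\Big(\frac{\sqrt{c(c+M)}}{\mu}\,\log\frac1\varepsilon\Big).$$

*The upper bounds are attained by deterministic methods in every real Hilbert space.*

We deduce this from two theorems. The first analyzes the scheme.

**Theorem 3.2.** *Assume A1–A3 and $\mathrm{Sol}(f,C)\ne\emptyset$. Put $x^*=Pr_{\mathrm{Sol}(f,C)}u$ and $D=\|u-x^*\|$. Then the points $t^n$ of (2.1) converge strongly to $x^*$, and*
$$f(t^n,v)\ge-\frac cn\Big(2000D\|v-t^n\|+40D^2+\|v-t^n\|^2\Big)\qquad(v\in C).\tag{3.1}$$
*If $f$ is $\mu$-strongly monotone with $\mu>0$, then*
$$\|t^n-x^*\|\le\Big(\frac{2\Lambda}\mu+1\Big)\frac Dn.\tag{3.2}$$

The second supplies the hard instances. Let $\mathcal G(L,c,\mu_1,\mu_2)$ consist of the $C^1$ functions $\Phi$ on $\ell^2\times\ell^2$ with the following properties:

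- $\Phi-\frac{\mu_1}2\|x\|^2$ is convex in $x$, and $\Phi+\frac{\mu_2}2\|y\|^2$ is concave in $y$.
- $\nabla_x\Phi$ is $L$-Lipschitz in $x$ and $c$-Lipschitz in $y$.
- $\nabla_y\Phi$ is $L$-Lipschitz in $y$ and $c$-Lipschitz in $x$.

In one *round*, a method evaluates $\Phi$ and $\nabla\Phi$ at any finite set of points.

**Theorem 3.3.** *There are absolute constants $\gamma_0\in(0,1]$ and $A>0$ with the following property. Let $0<c\le L$, $0<\mu_1,\mu_2\le\gamma_0c$ and $R>0$. For every randomized method using $n$ rounds, there is $\Phi\in\mathcal G(L,c,\mu_1,\mu_2)$, with saddle point $z^*$ of norm $R$, such that with probability at least $3/4$ the output $\hat z$ satisfies*
$$\|\hat z-z^*\|\ge\frac R2\exp\Big(-An\sqrt{\frac{\mu_1\mu_2}{Lc}}\Big).\tag{3.3}$$

### Proof of Theorem 3.2

Put $G_k=x^k-Jx^k$, $e_k=t^k-Jx^k$ and $\omega_k=\|y^k-Jx^k\|$. Lemma 2.3 gives $\|e_k\|\le\omega_k/10$.

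**Step 1.** *We have*
$$\|G_n\|\le\frac{2D}n,\qquad\sum_{k\ge1}k^2\omega_k^2\le10D^2.\tag{3.4}$$

*Proof of Step 1.* Let
$$Q_n=\|G_1\|^2+\sum_{k<n}k(k+1)\|G_{k+1}-G_k\|^2,\qquad B_n^2=\sum_{k\le n}k^2\omega_k^2 .$$
We have $\omega_1=\|G_1\|$. Since $Pr_C$ is nonexpansive,
$$\omega_{k+1}\le\|e_k+G_{k+1}-G_k\|\le\tfrac1{10}\omega_k+\|G_{k+1}-G_k\|.$$
Multiply by $k+1\le2k$ and apply Minkowski's inequality. This gives $B_n\le\frac15B_n+\sqrt{2Q_n}$, so
$$B_n^2\le4Q_n,\qquad\sum_{k\le n}k^2\|e_k\|^2\le Q_n/25.\tag{3.5}$$

Put $p_k=kG_k$ and $V_k=\frac12\|p_k\|^2+\langle p_k,x^k-u\rangle$. By (2.1),
$$k(x^{k+1}-x^k)=u-x^{k+1}-p_k+ke_k,\qquad(k+1)(x^{k+1}-x^k)=u-x^k-p_k+ke_k .$$
Firm nonexpansiveness of $I-J$ now yields
$$\begin{aligned}k(k+1)\|G_{k+1}-G_k\|^2&\le k(k+1)\langle G_{k+1}-G_k,x^{k+1}-x^k\rangle\\&=V_k-V_{k+1}+\tfrac12\|p_{k+1}-p_k\|^2+\langle p_{k+1}-p_k,ke_k\rangle\\&\le V_k-V_{k+1}+\tfrac34\|p_{k+1}-p_k\|^2+k^2\|e_k\|^2 .\end{aligned}$$
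Substitute the identity
$$\|p_{k+1}-p_k\|^2=k(k+1)\|G_{k+1}-G_k\|^2+(k+1)\|G_{k+1}\|^2-k\|G_k\|^2$$
and sum over $k<n$. Using $V_1=\frac12\|G_1\|^2$ and (3.5), we get $\frac15Q_n+V_n\le\frac34n\|G_n\|^2$. Since $\langle G_n,x^n-x^*\rangle\ge\|G_n\|^2$, it follows that
$$\tfrac15Q_n+\tfrac12\|p_n\|^2\le D\|p_n\| .$$
Thus $\|p_n\|\le2D$ and $Q_n\le\frac52D^2$, which proves (3.4).

**Step 2.** *Inequalities (3.1) and (3.2) hold.*

*Proof of Step 2.* Write $p=Jx^n$ and $t=t^n$. For $w\in C$, A1, (2.2) and (2.3) give
$$\begin{aligned}f(t,w)&\ge f(p,w)-f(p,t)-c\|p-t\|^2-c\|t-w\|^2\\&\ge\Lambda\langle G_n,w-t\rangle-4c\omega_n^2-c\|w-t\|^2 .\end{aligned}$$
Take $w=t+(v-t)/n$. Convexity gives $f(t,v)\ge nf(t,w)$, and (3.1) follows from (3.4).

In the strongly monotone case,
$$\mu\|p-x^*\|^2\le-f(p,x^*)\le\Lambda\|G_n\|\,\|p-x^*\|.$$
Together with $\|e_n\|\le D/n$, this gives (3.2).

**Step 3.** *The sequence $t^n$ converges strongly to $x^*$.*

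*Proof of Step 3.* Define the exact Halpern iterates by $\mathcal H_1u=u$ and $\mathcal H_{k+1}u=(u+kJ\mathcal H_ku)/(k+1)$. Wittmann's theorem [24] states that they converge strongly to $Pr_{\mathrm{Fix}(J)}u$ whenever $J$ is nonexpansive and has a fixed point. By induction, $n\|x^n-\mathcal H_nu\|\le\sum_{k<n}k\|e_k\|$. The Cauchy–Schwarz inequality and (3.4) therefore give
$$\|t^n-\mathcal H_nu\|\le3D/\sqrt n.\tag{3.6}$$
∎

### Proof of Theorem 3.3

We first construct the coupling between two nodes $Z=(X,Y)$ and $Z'=(X',Y')$ in $\mathbb R^2$.

**Step 1.** *There are an absolute constant $K\ge1$ and functions $\phi_\tau(Z,Z')$, $\tau\ge0$, with $K$-Lipschitz gradients and the following properties.*

*(i) Almost everywhere, the second derivative of $\phi_\tau$ with respect to $(X,X')$ in a direction $(h,h')$ is at least*
$$-K(h-h')^2-K\,\mathbf 1_{\{|Z'|<2\tau\}}\,h'^2 .$$
*The same holds for $-\phi_\tau$ with respect to $(Y,Y')$.*

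*(ii) On $\{|Z'|\le\tau\}$, the function $\phi_\tau$ does not depend on $Z'$. It vanishes there if also $|Z|\le\tau$.*

*(iii) If $\min(X',Y')>12|Z-Z'|$, then*
$$\phi_0(Z,Z')=XY'-X'Y+\chi(Z-Z'),$$
*where $\chi$ is a fixed $C^1$ function, positively homogeneous of degree two.*

*(iv) $|\nabla\phi_\tau-\nabla\phi_0|\le K\tau$.*

*Proof of Step 1.* Write $Z-Z'=(p,q)$ and $r=\sqrt{p^2+q^2}$. Define
$$\psi(p,q)=2(q-p)r,\qquad\alpha=-\psi_p-q,\qquad\beta=\psi_q-p .$$
For $r>0$, both
$$-\psi_p=\frac{2(2p^2-pq+q^2)}r\quad\text{and}\quad\psi_q=\frac{2(p^2-pq+2q^2)}r$$
lie in $[\frac32r,5r]$. Hence $\alpha,\beta\in[\frac12r,6r]$. These functions are smooth for $r>0$ and positively homogeneous of degree one.

For $s\in\mathbb R$ and $b\ge0$, let
$$W(s,b)=\begin{cases}\frac12s^2+b^2,&s\le-2b,\\[2pt] \frac14s^2-sb,&|s|\le2b,\\[2pt] -b^2,&s\ge2b.\end{cases}$$
The values and first derivatives agree at $s=\pm2b$. Set
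$$\phi_0(Z,Z')=XY'-X'Y+\psi(p,q)+W(X',\alpha)-W(Y',\beta).\tag{3.7}$$
Property (iii) holds with $\chi=\psi-\alpha^2+\beta^2$.

By homogeneity, the second derivatives of $\psi$, $\alpha^2$ and $\beta^2$ are bounded, and those of $\alpha$ and $\beta$ are $O(1/r)$. The product $X'\alpha$ occurs only where $|X'|\le12r$, and $Y'\beta$ only where $|Y'|\le12r$. So on $\{r>0\}$ the gradient of $\phi_0$ is locally Lipschitz, with an absolute constant. The set $\{r=0\}$ is a subspace of codimension two, and $\phi_0$ is continuous. Therefore $\phi_0$ has a Lipschitz gradient on all of $\mathbb R^4$.

To prove (i) for $\tau=0$, fix $Y,Y'$ and use the variables $(p,X')$, in which the direction is $(h-h',h')$. Where $X'>2\alpha$, the function is a linear term plus a function of $p$, so its second derivative is $O((h-h')^2)$. Where $X'<2\alpha$, its second derivative is almost everywhere at least
$$\tfrac12h'^2-O(|h'|\,|h-h'|)-O\big((h-h')^2\big)\ge-O\big((h-h')^2\big).$$
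The same argument applies to $-\phi_0$ in the variables $(q,Y')$.

Next, $W(0,b)=W_b(0,b)=0$ and $W_s(0,b)=-b$. At $Z'=0$ we therefore have
$$\phi_0=\psi(Z),\qquad\partial_{X'}\phi_0=-q-\psi_p-\alpha=0,\qquad\partial_{Y'}\phi_0=p-\psi_q+\beta=0,\tag{3.8}$$
where the derivatives are taken with $Z$ fixed.

Fix a smooth function $\vartheta$ on $\mathbb R^2$ that equals $1$ for $|Z|\le1$ and $0$ for $|Z|\ge2$. For $\tau>0$ put
$$E_\tau=\phi_0(Z,Z')-\psi(Z)+\vartheta(Z/\tau)\psi(Z),\qquad\phi_\tau=\phi_0-\vartheta(Z'/\tau)E_\tau .$$
The gradient of $E_\tau$ is $O(1)$-Lipschitz. By (3.8), $E_\tau=O(\tau^2)$ and $\nabla E_\tau=O(\tau)$ on $\{|Z'|\le2\tau\}$. The product rule gives (iv) and shows that $\nabla\phi_\tau$ is $O(1)$-Lipschitz.

For large $K$, this Lipschitz bound implies (i) where $|Z'|<2\tau$. Elsewhere $\phi_\tau=\phi_0$. Finally, $\phi_\tau=(1-\vartheta(Z/\tau))\psi(Z)$ for $|Z'|\le\tau$, which proves (ii) and completes Step 1.

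We now assemble the game. After multiplying $L,c,\mu_1,\mu_2$ by a common factor, we may assume $c=8K$. Then $\bar\mu=\max(\mu_1,\mu_2)\le8K\gamma_0$, which we take to be small. Put
$$T=\lfloor\sqrt{L/c}\rfloor,\qquad a=KT^2 .$$
Index coordinates by $j=0,1,\dots$ and fix an integer $m\ge1$. The indices $0,T,\dots,mT$ are the *nodes*, and $Z_i=(x_{iT},y_{iT})$. The other indices below $mT$ are *interior*. Let $b_j=T^{-1/2}$ at nodes and $b_j=1$ at interior indices.

For $0<\mu\le d\le1$, define
$$P_0(x;\mu,d)=\frac a2\sum_{j<mT}(b_jx_j-b_{j+1}x_{j+1})^2+\frac d2\sum_{\text{nodes}}x_j^2+\frac\mu2\sum_{\text{interior}}x_j^2+3a\sum_{j>mT}x_j^2 .$$
By the parallelogram identity, $P_0$ is the case $\tau=0$ of
$$P_\tau(x;\mu,d)=3a\|x\|^2-\frac a2\sum_{j<mT}\big(|b_jx_j+b_{j+1}x_{j+1}|-2\tau\big)_+^2-\frac12\sum_{j\le mT}w_j\big(|x_j|-2\tau\big)_+^2 ,$$
with weights $w_j\ge6a-4a-1\ge a$ independent of $\tau$. Given $d_1\in[\mu_1,1]$, $d_2\in[\mu_2,1]$ and $\zeta\in\mathbb R^2$, let
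$$\Phi_\tau(x,y)=P_\tau(x;\mu_1,d_1)-P_\tau(y;\mu_2,d_2)+\sum_{i<m}\phi_\tau(Z_i,Z_{i+1})+\langle\zeta,Z_0\rangle .\tag{3.9}$$

**Step 2.** *We have $\Phi_\tau\in\mathcal G(L,c,\mu_1,\mu_2)$. For $\tau>0$ and $0\le k\le mT$, on the open set*
$$U_k=\{(x,y):|x_j|,|y_j|<\tau/2\ \text{ for }k\le j\le mT\},$$
*the function $\Phi_\tau$ agrees with a $C^1$ function $\Phi^{[k]}$ of $\|x\|^2$, $\|y\|^2$ and the coordinates with indices $0,\dots,k$.*

*Proof of Step 2.* The Cauchy–Schwarz inequality gives
$$a\sum_{iT\le j<(i+1)T}(b_jh_j-b_{j+1}h_{j+1})^2\ge K(h_{iT}-h_{(i+1)T})^2 .$$
The function $\frac12s^2-\frac12(|s|-2\tau)_+^2$ is convex and has second derivative $1$ for $|s|<2\tau$. So, almost everywhere in the first $mT+1$ coordinates, the second derivative of $P_\tau$ in a direction $h$ is at least
$$\mu\|h\|^2+K\sum_{i<m}(h_{iT}-h_{(i+1)T})^2+K\sum_{j\le mT}\mathbf 1_{\{|x_j|<2\tau\}}h_j^2 .$$
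The two sums absorb the negative terms in (i). Since the gradient of $\Phi_\tau$ is Lipschitz, the required strong convexity and concavity hold everywhere.

Both $P_\tau$ and $3a\|\cdot\|^2-P_\tau$ are convex, so $\nabla P_\tau$ is $6a$-Lipschitz. Each node occurs in at most two coupling terms, so their sum has a $2K$-Lipschitz gradient. Only these terms involve both players. As $6a+2K\le8KT^2\le L$ and $2K\le c$, the first assertion follows.

On $U_k$, the terms with $j\ge k$ in the two sums defining $P_\tau$ vanish. By (ii), a coupling term vanishes if both its nodes have index at least $k$. If only its second node does, it depends only on the first. This proves the second assertion.

**Step 3.** *Put $\theta=2\sqrt{\mu_1\mu_2}$. If $\gamma_0$ is small enough, then for every $n$ we can choose $d_1,d_2,\zeta$, $m\ge n$ and $\tau>0$ so that the saddle point $z^*$ of $\Phi_\tau$ is nonzero and*
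$$\|z-z^*\|\ge\tfrac12e^{-\theta n/T}\|z^*\|\qquad(z\in U_n).\tag{3.10}$$

*Proof of Step 3.* We prescribe a slowly decaying sequence and choose the parameters to make it stationary.

First we eliminate the interior coordinates. With $s_0=X/\sqrt T$ and $s_T=X'/\sqrt T$, let
$$Q(X,X')=\min_{s_1,\dots,s_{T-1}}\Big\{\frac a2\sum_{j<T}(s_j-s_{j+1})^2+\frac\mu2\sum_{0<j<T}s_j^2\Big\}.$$
This quadratic form is symmetric in $X$ and $X'$, so
$$Q(X,X')=\tfrac\kappa2(X-X')^2+\tfrac\nu2(X^2+X'^2)$$
for some $\kappa,\nu$. Linear interpolation shows that $0\le Q(1,1)\le\mu/2$ and $0\le Q(1,-1)\le2K+\mu/2$. Hence $0\le\nu\le\mu/2$ and $|\kappa|\le K+1$. Write $\kappa_1,\nu_1$ and $\kappa_2,\nu_2$ for the values at $\mu=\mu_1$ and $\mu=\mu_2$.

Put $\xi=\sqrt{\mu_2}$ and $\eta=\sqrt{\mu_1}$. Define $z^\circ\in\ell^2\times\ell^2$ by
$$Z_i^\circ=e^{-\theta i}(\xi,\eta)\qquad(i\ge0),$$
with the coordinates in between given by the minimizers above. Shifting $z^\circ$ by $T$ places multiplies it by $e^{-\theta}$.

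We have $|Z_i^\circ-Z_{i+1}^\circ|=(e^\theta-1)|Z_{i+1}^\circ|$ and $\theta\sqrt{\xi^2+\eta^2}\le3\bar\mu\min(\xi,\eta)$. For small $\gamma_0$, every pair of consecutive nodes therefore lies in the open cone of (iii).

The derivatives of $\Phi_0$ at $z^\circ$ vanish at the interior indices. Put $\sigma=2\cosh\theta-2$. For $0<i<m$, the derivatives with respect to $x_{iT}$ and $y_{iT}$ are $e^{-\theta i}$ times
$$(d_1+2\nu_1-\kappa_1\sigma)\xi-2\eta\sinh\theta-\sigma\chi_p(\xi,\eta)$$
and
$$-(d_2+2\nu_2-\kappa_2\sigma)\eta+2\xi\sinh\theta-\sigma\chi_q(\xi,\eta),$$
respectively. Choose $d_1$ and $d_2$ to make both expressions zero. Since $\sigma=O(\mu_1\mu_2)$ and $|\nabla\chi(\xi,\eta)|=O(\sqrt{\bar\mu})$,
$$d_1=(4+O(\bar\mu))\mu_1-2\nu_1,\qquad d_2=(4+O(\bar\mu))\mu_2-2\nu_2 .$$
These values lie in $[\mu_1,1]$ and $[\mu_2,1]$ when $\gamma_0$ is small. Choose $\zeta$ so that the derivative at the node $0$ vanishes too. None of these choices depends on $m$.

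Let $z^{\circ,m}$ be the truncation of $z^\circ$ after index $mT$. Then $\nabla\Phi_0(z^{\circ,m})$ is supported at the last node and tends to $0$ as $m\to\infty$. For fixed $m$, (iv) and the definition of $P_\tau$ give $\nabla\Phi_\tau(z^{\circ,m})\to\nabla\Phi_0(z^{\circ,m})$ as $\tau\to0$. Strong convexity and concavity give
$$\|z^*-z^{\circ,m}\|\le\frac{\|\nabla\Phi_\tau(z^{\circ,m})\|}{\min(\mu_1,\mu_2)} .$$
Taking $m$ large and then $\tau$ small thus makes $z^*$ arbitrarily close to $z^\circ$.

The part of $z^\circ$ with indices $j\ge n$ has norm at least $e^{-\theta}e^{-\theta n/T}\|z^\circ\|$. For $z\in U_n$, the part of $z$ with $n\le j\le mT$ has norm at most $\tau\sqrt{mT+1}$. Since $e^{-\theta}>\frac12$, we obtain (3.10) for large $m$ and small $\tau$.

**Step 4.** *After a suitable orthogonal change of coordinates, the output of the method lies in $U_n$ with probability at least $3/4$.*

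*Proof of Step 4.* Replacing $\Phi_\tau$ by $\lambda^2\Phi_\tau(\cdot/\lambda)$ preserves the class and dilates $z^*$ and the sets $U_k$ by $\lambda$. We may therefore assume $\|z^*\|=R$. We shall replace $x_j,y_j$ by $\langle x,v_j\rangle,\langle y,v_j\rangle$ for suitable orthonormal vectors $v_0,\dots,v_{mT}$.

Number the rounds $0,\dots,n-1$ and regard the output as the only point of round $n$. Consider the auxiliary run in which round $k$ is answered using $\Phi^{[k]}$. In this run, the points of round $k$ depend only on the seed and on $v_0,\dots,v_{k-1}$.

Suppose $v_0,\dots,v_{j-1}$ have been chosen. The points of rounds $0,\dots,\min(j,n)$ then form a well-defined finite random set. Take an infinite orthonormal sequence orthogonal to $v_0,\dots,v_{j-1}$. It converges weakly to zero, so its inner products with the components of these points tend to zero almost surely. Hence some member $v_j$ has the following property: with probability at least $1-2^{-j-3}$, all these points $(x,y)$ satisfy
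$$|\langle x,v_j\rangle|<\tau/2,\qquad|\langle y,v_j\rangle|<\tau/2 .$$

With probability at least $3/4$, all these events occur. Then the points of round $k$ lie in $U_k$ for every $k\le n$. By Step 2 and induction, the actual run coincides with the auxiliary one. This proves Step 4.

Finally, in the original units, $\theta/T\le32K\sqrt{\mu_1\mu_2/(Lc)}$. So (3.10) gives (3.3) with $A=32K$. ∎

### Proof of Theorem 3.1

*Upper bounds.* Solutions exist by Lemma 2.2. In case (a), (3.1) shows that $t^n$ is an $\varepsilon$-solution once $n\ge2041cR^2/\varepsilon$. In case (b), (3.2) shows that $O(c/\mu)$ iterations halve the distance to $x^*$, and we restart from the output $\lceil\log_2(1/\varepsilon)\rceil$ times. Each iteration costs $O(\sqrt{1+M/c})$ queries.

*Lower bounds.* Identify $H$ with $\ell^2\times\ell^2$ and take $u=0$. Let $L=\max(c,M)$, $0<\mu\le\gamma_0c$ and $\Phi\in\mathcal G(L,c,\mu,\mu)$.

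If $M\ge c$, put $\Psi=\Phi-\frac\mu2\|x\|^2+\frac\mu2\|y\|^2$. For $z=(x,y)$ and $z'=(x',y')$, define
$$f(z,z')=\Psi(x',y)-\Psi(x,y')+\mu\langle z,z'-z\rangle .\tag{3.11}$$
If $M<c$, define instead $f(z,z')=\langle F(z),z'-z\rangle$, where $F=(\nabla_x\Phi,-\nabla_y\Phi)$.

In both cases $f$ is $\mu$-strongly monotone, satisfies A3 and has the saddle point $z^*$ as its solution. Moreover, $\nabla_2f$ is $2c$-Lipschitz in its first argument. With $z_s=z'+s(z''-z')$, this gives
$$\begin{aligned}f(z,z')+f(z',z'')-f(z,z'')&=\int_0^1\langle\nabla_2f(z',z_s)-\nabla_2f(z,z_s),z''-z'\rangle\,ds\\&\ge-2c\|z-z'\|\,\|z'-z''\| ,\end{aligned}$$
so A1 holds. A query to $f$ can be answered with one round of evaluations of $\Phi$.

For (b), take $C=H$. A method that succeeds with probability $1/2$ must succeed on part of the event (3.3). Hence
$$n\ge\frac{\sqrt{Lc}}{A\mu}\log\frac1{2\varepsilon},$$
as required.

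For (a), let $C$ be the product of the two balls of radius $R/3$ about the origin. Apply Theorem 3.3 with $\|z^*\|=R/3$ and $\mu=288\varepsilon/R^2$, which is allowed for $\gamma=\gamma_0/288$. Put $w=(\hat z+z^*)/2$. Convexity and strong monotonicity give, on the event (3.3),
$$f(w,\hat z)\ge-f(w,z^*)\ge\frac\mu4\|\hat z-z^*\|^2\ge2\varepsilon\exp\Big(-\frac{2An\mu}{\sqrt{Lc}}\Big).$$
So even a weak $\varepsilon$-solution requires $n=\Omega(\sqrt{Lc}\,R^2/\varepsilon)$. ∎

**Remark 3.4.** Let $\rho=M/c$ be large and take $\varepsilon=cR^2/\rho$. By (1.1), a weak $\varepsilon$-solution of a mixed variational inequality costs $O(\rho)$ queries. On $\mathcal E(c,M)$ it costs $\Theta(\rho^{3/2})$ queries. Every quadratic bifunction satisfying A1–A3 on $H$ is of mixed variational type, so such bifunctions cannot yield our lower bound.

## 4 Applications

We first return to saddle point problems. Complexity now counts evaluations of $(\Phi,\nabla\Phi)$.

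**Theorem 4.1.** *Let $0<c\le L$.*

*(a) Let $0<\mu_1,\mu_2\le\gamma_0c$ and $0<\varepsilon\le\frac14$. On $\mathcal G(L,c,\mu_1,\mu_2)$, the complexity of finding $\hat z$ with $\|\hat z-z^*\|\le\varepsilon\|z^*\|$ is*
$$\Omega\Big(\sqrt{\frac{Lc}{\mu_1\mu_2}}\;\log\frac1\varepsilon\Big).$$
*The same bound holds for the number of parallel rounds. If $\mu_1=\mu_2$, it is attained up to an absolute constant.*

*(b) Let $0<\varepsilon\le\gamma cR^2$. For convex–concave functions in $\mathcal G(L,c,0,0)$, restricted to closed convex product sets of diameter at most $R$, the complexity of reaching duality gap $\varepsilon$ is $\Theta(\sqrt{Lc}\,R^2/\varepsilon)$.*

*Proof.* The lower bound in (a) follows from (3.3). For the lower bound in (b), use the games and the set $C$ from the proof of Theorem 3.1(a). Their duality gap at $\hat z$ is at least
$$\Phi(\hat x,y^*)-\Phi(x^*,\hat y)\ge\tfrac\mu2\|\hat z-z^*\|^2,$$
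so the same calculation applies.

For the upper bounds, apply Theorem 3.2 to the bifunction (3.11), with restarts in case (a). Each query costs two evaluations. In case (b) we take $\mu=0$, and then $\sup_{z'\in C}(-f(z,z'))$ is the duality gap at $z$. ∎

In the range of part (a), the middle term of (1.3) dominates, so the Wang–Li bound is optimal up to logarithmic factors. If instead $\max(\mu_1,\mu_2)>\gamma_0c$, then (1.2) and (1.3) already have the same order.

For deterministic methods making $n$ evaluations, the vectors $v_j$ in Step 4 can be chosen exactly orthogonal to the earlier points. The lower bounds on the number of evaluations then hold in sufficiently large finite dimension as well.

Finally, we return to the common solution problem of [1]. For smooth sections, we obtain the same limit without solving any convex program exactly.

**Corollary 4.2.** *Assume A1–A3. Let $S:C\to C$ be nonexpansive, and suppose $\Gamma=\mathrm{Fix}(S)\cap\mathrm{Sol}(f,C)\neq\emptyset$. Run (2.1), with $2c$ in place of $c$, on*
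$$\tilde f(x,y)=f(x,y)+c\langle x-Sx,y-x\rangle ,$$
*and write $t^n(u)$ for its iterates. Then $t^n(u)\to Pr_\Gamma u$ strongly. If $g:C\to C$ is a contraction with any constant $\delta<1$, then for every $u^0\in C$ the sequence $u^{i+1}=t^{2^i}(g(u^i))$ converges strongly to the unique point $x^*=Pr_\Gamma\,g(x^*)$.*

*Proof.* The mapping $I-S$ is monotone and $2$-Lipschitz, so $\tilde f$ belongs to $\mathcal E(2c,M)$. Clearly $\Gamma\subset\mathrm{Sol}(\tilde f,C)$. Conversely, if $x\in\mathrm{Sol}(\tilde f,C)$ and $p\in\Gamma$, then
$$0\le\tilde f(x,p)\le-\tfrac c2\|x-Sx\|^2 .$$
Thus $x=Sx$, and so $x\in\Gamma$. The first assertion now follows from Theorem 3.2.

The mappings $\mathcal H_n$ associated with $\tilde f$ are nonexpansive, and $\mathcal H_ng(x^*)\to x^*$. By (3.6),
$$\|u^{i+1}-x^*\|\le\delta\|u^i-x^*\|+\|\mathcal H_{2^i}g(x^*)-x^*\|+3\cdot2^{-i/2}\|g(u^i)-x^*\| .$$
The right side is at most $(\delta+o(1))\|u^i-x^*\|+o(1)$. Hence $u^i\to x^*$. ∎
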